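\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ci}{\mathbf{i}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal-Rate Bound of the Spectral Norm\\by Folded Gram Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certifying the Lipschitz constant of a neural network requires guaranteed upper bounds on spectral norms. Gram iteration obtains such bounds from matrix products. After $t$ products its worst-case relative error is of order $2^{-t}$, and its convergence is only linear when the largest singular value is repeated. We introduce the \emph{folded Gram iteration}, which is deterministic, uses one complex matrix product per step, and returns an upper bound at each step. In dimension $m$, its relative error is at most $2\sqrt m\,4^{-t}$. It converges quadratically for every matrix, and the quadratic regime starts after $\frac12\log_2(1/\gamma)+O(\log m)$ steps instead of about $\log_2(1/\gamma)$, where $\gamma$ is the relative spectral gap. We also determine the best accuracy that products, traces and matrix-vector probes can certify. If $e^{\varphi}$ is the worst-case overestimation factor of Gram iteration, then for $t=m^{o(1)}$ and $\varphi\le1$ the optimal factor is $\cosh((1+o(1))\varphi)$. A randomized variant, whose output is always a valid bound, attains it.
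\end{abstract}

\section{Introduction}

Robustness certificates for neural networks often multiply the spectral norms of the layers \citep{tsuzuku}. Each factor must be an upper bound, or the certificate is void. Each factor must also be precise, because errors accumulate with depth.

The Gram iteration of \citet{delattre23} addresses both needs. It squares a Gram matrix repeatedly and takes a root of the Frobenius norm of the result. Their main theorem states that this gives upper bounds converging to the spectral norm with Q-order $2-\epsilon$. As their proof points out, this order requires $\sigma_1>\sigma_2$. As long as the leading singular values have not been separated, each product only halves the error. Nearly orthogonal layers, which are common in Lipschitz networks, are therefore the worst inputs for the method.

In this paper we show that the error can decrease by a factor four per product, on every input, and that four is optimal. The idea is to replace $X\mapsto X^2$ by the \emph{fold} $X\mapsto(X-\frac{\ell}{2}I)^2$. With $\ell=\norm X_2$ this is the doubling formula for Chebyshev polynomials, but $\norm X_2$ is the unknown. We choose computable shifts $\ell\le\norm X_2$ for which the successive ratios $\ell/\norm X_2$ telescope. The total loss caused by inexact shifts is then bounded independently of the number of steps.

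We first give a deterministic method that improves both the worst-case rate and the superlinear convergence of Gram iteration (Theorem~\ref{thm:main}). We then give variants based on Hermitian squarings (Theorem~\ref{thm:cosh}), and a lower bound that matches one of them, including the leading constant (Theorem~\ref{thm:lower}). Table~\ref{tab:review} summarizes the results. All of them are stated in exact arithmetic.

\begin{table}[h]
\centering\small
\caption{Certified upper bounds after $t$ products of $m\times m$ matrices, with $\varphi_t=2^{-t-2}\ln m$. Randomness affects the precision of Algorithm~\ref{algo:fold}, never its validity. The last two rows are asymptotic as $m\to\infty$; see Theorems~\ref{thm:cosh} and~\ref{thm:lower} for the assumptions.}
\label{tab:review}
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Worst ratio to $\sigma_1$}&\textbf{Quadratic regime from}&\textbf{If $\sigma_1=\sigma_2$}\\
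\midrule
Gram iteration&$e^{\varphi_t}$&about $\log_2(1/\gamma)$&linear\\
Algorithm~\ref{algo:main}, deterministic&$\le\min\{e^{\varphi_t},\,1+2\sqrt m\,4^{-t}\}$&$\frac12\log_2(1/\gamma)+O(\log m)$&quadratic\\
Algorithm~\ref{algo:fold}, randomized&$\le\cosh((1+o(1))\varphi_t)$&--&--\\
\midrule
Lower bound&$\ge\cosh((1-o(1))\varphi_t)$&--&--\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Matrix squaring is a classical way to estimate the spectral radius \citep{friedland}. \citet{delattre24} extend Gram iteration to other matrix norms and to zero padding, and state an R-quadratic rate. Their recurrence is unchanged, so the linear convergence of the Frobenius bound at $\sigma_1=\sigma_2$ remains. \citet{murray} uses the same recurrence with rigorous control of rounding. Bounds based on a fixed number of traces \citep{wolkowicz} or on a tensor norm of the filter \citep{grishina} are cheap, but cannot be refined to arbitrary precision.

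Matrix-free methods work with a random vector. After $k$ matrix-vector products, the Lanczos method has expected relative error $O((\ln m/k)^2)$, against $O(\ln m/k)$ for power iteration \citep{kw}. We obtain the analogous gain for matrix squaring. These estimates are lower bounds, and matrix-free upper bounds hold only with some probability \citep{naumov}.

The closest earlier technique is the scale-and-fold acceleration of \citet{rubensson}, which halves the number of products in density matrix purification. \citet{rn} distinguish a conditioning phase from a quadratic phase. They also bound eigenvalues by pulling $\norm{X-X^2}_F$ back through the recurrence. We borrow the fold, the two phases and this use of a residual from them. Their acceleration needs eigenvalue estimates in advance, typically from a previous matrix. Accelerated Newton--Schulz iterations likewise start from a prescribed spectral interval \citep{ps,amsel}, or select one from measured traces \citep{topollai}. Our contribution is to generate the shifts during the run, and to prove that they give the optimal rate for every input. The telescoping argument is of the kind used for multiplicative weights \citep{lw}.

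Finally, algorithms that work on individual entries can compute the characteristic polynomial at the cost of $O(\log m)$ matrix products \citep{kg}. They lie outside the class of iterations considered here, and our lower bound does not apply to them.

\section{Background on Gram Iteration and Convolutional Layers}

Let $G\in\mathbb C^{p\times q}$ be nonzero and let $m=\min\{p,q\}$. We denote by $A$ the $m\times m$ Gram matrix, $G^*G$ or $GG^*$, and by $\lambda=\sigma_1(G)^2$ its largest eigenvalue. The \emph{gap} is $\gamma=1-\lambda'/\lambda$, where $\lambda'$ is the largest eigenvalue strictly below $\lambda$. If there is none, we set $\gamma=1$. Thus $\gamma>0$ for every $G$.

Every method below starts by forming $A$, and we count the products that follow. After $t$ of them, Gram iteration returns
\begin{equation}\label{eq:gram}
\norm{A^{2^t}}_F^{2^{-t-1}}\le\sigma_1(G)\,e^{\varphi_t},\qquad \varphi_t=\frac{\ln m}{2^{t+2}},
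\end{equation}
with equality when $A=\lambda I$. If $\lambda$ is simple, its relative error is of order $2^{-t}(1-\gamma)^{2^{t+1}}$. Otherwise it is of order $2^{-t}$.

Let $C$ be the matrix of a circular convolutional layer acting on $n\times n$ images. The Fourier transform reduces $C$ to $n^2$ blocks $D_i$ of size $c_{\rm out}\times c_{\rm in}$, and \citep{sedghi}
\begin{equation}\label{eq:conv}
\sigma_1(C)=\max_{1\le i\le n^2}\sigma_1(D_i).
\end{equation}

\section{Lipschitz Constant at the Optimal Rate}
\label{sec:results}

The three theorems of this section are proved in Appendix~\ref{sec:proofs}.

\subsection{Folded Gram iteration}

The method maintains two commuting positive semidefinite matrices. The iterate $X_j$ magnifies the top of the spectrum. The weight $W_j=AX_0\cdots X_{j-1}$ concentrates on the leading eigenspace and provides the shift. Both $X_j^2$ and $W_jX_j$ are Hermitian, so they can be recovered from the single product $(X_j+\ci W_j)X_j$. This is similar to computing two real Fourier transforms with one complex transform.

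Each matrix in Algorithm~\ref{algo:main} is a known polynomial in $A$. We write $X_j=x_j(A)$, $W_j=w_j(A)$ and $R_j=r_j(A)$, where $x_j,w_j,r_j$ follow the same recurrences, starting from $x_0(z)=w_0(z)=z$. For such a polynomial $f$, we define
\[
b(f)=\text{the largest real solution $z$ of }f(z)=\norm{f(A)}_F .
\]

\begin{algorithm}[h]
\caption{: Folded\_Gram\_iteration$(A,t)$}
\label{algo:main}
\begin{algorithmic}[1]
\STATE $X_0\gets A$, \ $W_0\gets A$, \ $u_0\gets\norm A_F$, \ $\tau_0\gets1/64$
\FOR{$j=0,\dots,t-1$}
\STATE $Z\gets(X_j+\ci W_j)X_j$ \hfill // the only matrix product
\STATE $Y\gets(Z+Z^*)/2$, \ $W_{j+1}\gets(Z-Z^*)/(2\ci)$ \hfill // $X_j^2$ and $W_jX_j$
\STATE $\ell_j\gets\norm{W_{j+1}}_F/\norm{W_j}_F$ \hfill // shift
\STATE $R_j\gets W_{j+1}-\ell_jW_j$, \ $\delta_j\gets\sqrt m\,\norm{R_j}_F/\norm{W_{j+1}}_F$ \hfill // residual
\STATE $u_{j+1}\gets\min\{u_j,\,b(w_{j+1}),\,b(r_j)\}$
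\STATE \textbf{if} $\delta_j=0$ \textbf{then return} $\sqrt{u_{j+1}}$ \hfill // exact value
\IF{$\delta_j\le\tau_j$}
\STATE $X_{j+1}\gets W_{j+1}$, \ $\tau_{j+1}\gets\tau_j/2$ \hfill // Gram step
\ELSIF{$j\ge1$ and step $j-1$ was a Gram step}
\STATE $X_{j+1}\gets R_{j-1}+\norm{R_{j-1}}_F\,I$, \ $\tau_{j+1}\gets1/64$ \hfill // zoom step
\ELSE
\STATE $X_{j+1}\gets Y-\ell_jX_j+\frac14\ell_j^2I$, \ $\tau_{j+1}\gets1/64$ \hfill // fold step
\ENDIF
\ENDFOR
\STATE \textbf{return} $\sqrt{u_t}$
\end{algorithmic}
\end{algorithm}

Fold steps give the rate $4^{-t}$. When the residual becomes small, the algorithm switches to plain squaring, which gives quadratic convergence. This switch is premature if the apparent leading eigenvalue is in fact a narrow cluster. In that case the test eventually fails, and one zoom step recovers the ground lost. If the algorithm stops early, we keep $u_t$ constant afterwards.

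\begin{thm}[\textbf{Main result}]\label{thm:main}
Let $G\in\mathbb C^{p\times q}$ be nonzero, and let $e_t=\sqrt{u_t}/\sigma_1(G)-1$ be the relative error of Algorithm~\ref{algo:main} after $t\ge1$ products.
\begin{itemize}
\item The outputs are nonincreasing upper bounds on the spectral norm: $0\le e_{t+1}\le e_t$.
\item Whatever the singular values of $G$,
\[
e_t\le\min\bigl\{2\sqrt m\,4^{-t},\ e^{\varphi_t}-1\bigr\}.
\]
\item Whatever the multiplicity of $\sigma_1(G)$, the convergence is R-quadratic:
\[
e_t\le2^{-2^{t-t_0}}\quad\text{for }t\ge t_0+3,\qquad
t_0=\Bigl\lceil\tfrac12\log_2\tfrac1\gamma+\tfrac34\log_2m\Bigr\rceil+5 .
\]
Moreover, either $e_t=0$ for some $t$, or $e_{t+1}/e_t^{2-\epsilon}\to0$ for every $\epsilon\in(0,1)$.
\end{itemize}
\end{thm}

The worst-case guarantee is thus never weaker than~\eqref{eq:gram}. Relative error $\varepsilon$ is certified after $\frac12\log_2(1/\varepsilon)+\frac14\log_2m+O(1)$ products, whereas Gram iteration needs $\log_2(1/\varepsilon)+\log_2\ln m+O(1)$ in the worst case. We do not claim a smaller error on each individual input: when the gap is large, plain squaring can reach its quadratic regime first.

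Besides the product, a step requires $O(m^2)$ operations and the solution of two scalar equations. Each polynomial $f$ is evaluated in $O(t)$ scalar operations, and is increasing and convex on $[\lambda,\infty)$. Hence, when $b(f)<u_j$, Newton's method started at $u_j$ decreases to $b(f)$ through valid upper bounds. The matrices $X_j$ and $W_j$, together with their polynomials, may be rescaled by positive numbers at the start of a step without changing the output.

\subsection{Folding with Hermitian squarings}

Algorithm~\ref{algo:main} uses a general complex product, whereas a Hermitian square can be computed with half the arithmetic. Algorithm~\ref{algo:fold} shows that the improved rate does not depend on this way of counting. Its main operation is the same Hermitian square as in Gram iteration, and it stays real when $G$ is real.

\begin{algorithm}[h]
\caption{: Folded\_squaring$(A,t)$}
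\label{algo:fold}
\begin{algorithmic}[1]
\STATE $X_0\gets A$
\STATE \textbf{for} $j=0,\dots,t-1$: compute $\ell_j$ by rule (R) or (D), then $X_{j+1}\gets(X_j-\frac12\ell_jI)^2$
\STATE $U_t\gets\norm{X_t}_F$
\STATE \textbf{for} $j=t-1,\dots,0$: $U_j\gets\frac12\ell_j+\sqrt{U_{j+1}}$
\STATE \textbf{return} $\sqrt{U_0}$
\end{algorithmic}
\end{algorithm}

Zero shifts would give back Gram iteration. We use one of two rules, each depending on an integer $k\ge1$.
\begin{itemize}
\item[(R)] Draw $v_0$ uniformly on the unit sphere, real if $A$ is real and complex otherwise. Set $v_{j+1}=X_j^kv_j$ and $\ell_j=(\norm{v_{j+1}}_2/\norm{v_j}_2)^{1/k}$, with $\ell_j=0$ if $v_j=0$. This costs $k$ matrix-vector products per step.
\item[(D)] Start with $W=I$ and set $\ell_j=\tr(WX_j)/\tr W$. After each block $J$ of $k$ consecutive steps, replace $W$ by $W\cdot\frac1k\sum_{j\in J}X_j/\ell_j$. This costs one extra product every $k$ steps.
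\end{itemize}

\begin{thm}\label{thm:cosh}
Algorithm~\ref{algo:fold} always returns an upper bound on $\sigma_1(G)$. Moreover,
\[
\sqrt{U_0}\le\sigma_1(G)\cosh\Bigl(\kappa\,\frac{\ln(16m)}{2^{t+2}}\Bigr).
\]
Under rule (R), this holds with $\kappa=(m/\eta^2)^{1/(4k)}$ and probability at least $1-\eta$, for any $\eta\in(0,1)$. Under rule (D), it always holds with $\kappa=m^{k/2}$.
\end{thm}

For rule (D) and $m\ge2$, take $k=\lceil(\log(1/\varepsilon)/\log m)^{1/2}\rceil$. Relative error $\varepsilon$ is then certified deterministically with
\[
\tfrac12\log_2(1/\varepsilon)+O\bigl(\sqrt{\log m\,\log(1/\varepsilon)}+\log m\bigr)
\]
products, all with Hermitian results. For rule (R), taking $k=\lceil\ln^2m\rceil$ and $\eta=1/m$ gives $\kappa=1+o(1)$. The exponential in~\eqref{eq:gram} is then replaced by a hyperbolic cosine of asymptotically the same argument. Under rule (R), the output is a differentiable function of $G$ wherever $v_t\ne0$.

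\subsection{Optimality}

\begin{definition}[Certified algorithm]\label{def:model}
An algorithm receives a positive semidefinite $m\times m$ matrix $A$ and keeps a list of matrices, initially $I$ and $A$. It accesses them through three operations.
\begin{itemize}
\item A \emph{product} multiplies two complex linear combinations of listed matrices, and appends the result and its adjoint to the list.
\item A \emph{trace} returns $\tr(MM')$ for listed matrices $M,M'$. Traces are free.
\item A \emph{probe} selects a vector $v$ and gives access to $f(A)v$ for every polynomial $f$.
\end{itemize}
All choices and the output may depend arbitrarily on earlier answers and on a random seed. The algorithm is \emph{certified} if its output is at least $\sqrt{\lambda}$ for every input and every seed.
\end{definition}

This class contains Gram iteration with the Frobenius norm, any post-processing of the traces of its iterates, and both algorithms above. Rule (R) uses a single probe.

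\begin{thm}\label{thm:lower}
For every $\alpha\in(0,1)$ there is $m_0$ with the following property. Let $m\ge m_0$, $t\le m^{\alpha/20}$ and $\varphi_t\le1$. There is a positive semidefinite $m\times m$ matrix with $\lambda=1$ on which every certified algorithm, using at most $t$ products and $m^{1-\alpha}$ probes, returns at least
\[
\cosh\bigl((1-\alpha)\varphi_t\bigr)
\]
for every seed.
\end{thm}

The dimension only needs to be polynomial in $t$, although the algorithm handles polynomials of degree $2^t$. Taking $\alpha=\frac12$ and $m=t^{40}$ shows that no certified algorithm has worst-case error $m^{O(1)}c^{-t}$ with $c>4$. The base four in Theorem~\ref{thm:main} is therefore optimal. Since $\operatorname{arccosh}(1+\varepsilon)\sim\sqrt{2\varepsilon}$, Theorems~\ref{thm:cosh} and~\ref{thm:lower} also determine the optimal number of products up to rounding.

\begin{corol}
Let $m\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=m^{o(1)}$. Consider certified algorithms that use at most $\sqrt m$ probes and, on every input, have relative error at most $\varepsilon$ with probability at least $1-1/m$. The least number of products among them is
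\[
\Bigl\lceil\tfrac12\log_2(1/\varepsilon)+\log_2\ln m-\tfrac52+o(1)\Bigr\rceil .
\]
\end{corol}

\subsection{Spectral norm of convolutional layers}

Applying Theorem~\ref{thm:main} to each nonzero block in~\eqref{eq:conv} gives the following bound. The blocks can be processed in parallel, with one batched product per step.

\begin{prop}
Let $C\ne0$ and $m=\min\{c_{\rm in},c_{\rm out}\}$. Let $B_t$ be the largest output of Algorithm~\ref{algo:main} over the nonzero blocks $D_i$. For every filter and every image size,
\[
\sigma_1(C)\le B_t\le(1+2\sqrt m\,4^{-t})\,\sigma_1(C),
\]
and $B_t$ converges R-quadratically to $\sigma_1(C)$.
\end{prop}

\section{Numerical comparison}

Table~\ref{tab:counts} evaluates the guarantees for a layer with $512$ channels. Its entries come from~\eqref{eq:gram} and Theorems~\ref{thm:main} and~\ref{thm:cosh}; we report no experiments. The counts for Gram iteration are attained by orthogonal layers, on which Algorithm~\ref{algo:main} is exact after one product.

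\begin{table}[h]
\centering
\caption{Number of products that guarantee relative error $\varepsilon$ for $m=512$.}
\label{tab:counts}
\begin{tabular}{lccc}
\toprule
\textbf{Method}&$\varepsilon=10^{-4}$&$\varepsilon=10^{-8}$&$\varepsilon=10^{-12}$\\
\midrule
Gram iteration&14&28&41\\
Algorithm~\ref{algo:main}&10&17&23\\
Algorithm~\ref{algo:fold}, rule (R), $k=8$, $\eta=2^{-10}$&9&15&22\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Shifts generated during the iteration improve the worst-case rate of Gram iteration from $2^{-t}$ to the optimal $4^{-t}$, while every output remains an upper bound. Combined with a residual test, they also give quadratic convergence for all matrices. Two questions remain open. Our deterministic count exceeds the lower bound by up to $\frac14\log_2m+O(1)$ products, and we do not know whether this excess can be removed without randomness. A floating-point analysis is also needed, in particular for the zoom step, which magnifies a small residual.

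\appendix
\section{Proofs of Section~\ref{sec:results}}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

For a polynomial $f$, we write $\norm f=\norm{f(A)}_F$. Let $\mathcal P$ be the set of real polynomials whose Taylor coefficients at $\lambda$ are all nonnegative and which satisfy $f'(\lambda)>0$. Every $f\in\mathcal P$ is strictly increasing and convex on $[\lambda,\infty)$, and $0\le f(\lambda)\le\norm f$. Therefore
\begin{equation}\label{eq:cert}
\lambda\le b(f)\le\lambda+\frac{\norm f}{f'(\lambda)},\qquad f\le\norm f\ \text{ on }[\lambda,b(f)].
\end{equation}
We call $f\in\mathcal P$ \emph{peaked} if $f(\lambda)>0$ and $0\le f(a)\le f(\lambda)$ for every eigenvalue $a$ of $A$.

\begin{prop}
The polynomials $x_j$ and $w_j$ are peaked, $0<\ell_j\le x_j(\lambda)$, and $r_j\in\mathcal P$. Consequently $u_t\ge u_{t+1}\ge\lambda$, and $u_{j+1}=\lambda$ if $\delta_j=0$.
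\end{prop}

\begin{proof}
We argue by induction, the polynomial $z$ being peaked. If $x_j$ and $w_j$ are peaked, so is $w_{j+1}=w_jx_j$. This also covers $x_{j+1}$ after a Gram step. Since $0<\norm{w_jx_j}\le x_j(\lambda)\norm{w_j}$, we have $0<\ell_j\le x_j(\lambda)$. Hence $r_j=w_j(x_j-\ell_j)$ belongs to $\mathcal P$.

After a fold, $x_{j+1}=(x_j-\ell_j/2)^2$ belongs to $\mathcal P$. It is peaked because $|x_j(a)-\ell_j/2|\le x_j(\lambda)-\ell_j/2$ at every eigenvalue $a$.

A zoom at step $j+1$ produces $x_{j+2}=r_j+\norm{r_j}$, where $\norm{r_j}>0$ since the algorithm has not stopped. This polynomial is peaked because
\[
-\norm{r_j}\le r_j(a)\le w_j(a)\,(x_j(\lambda)-\ell_j)\le r_j(\lambda).
\]
The claims on $u_t$ follow from~\eqref{eq:cert}.
\end{proof}

This proves the first item. Since the error vanishes when the algorithm stops, we assume below that the steps under discussion are completed. We introduce the normalized quantities
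\begin{gather*}
\xi_j=\frac{x_j}{x_j(\lambda)},\qquad \omega_j=\frac{w_j}{w_j(\lambda)},\qquad \theta_j=\frac{\ell_j}{x_j(\lambda)}\in(0,1],\qquad \nu_j=\norm{\omega_j}\in[1,\sqrt m],\\
S_j=\lambda\xi_j'(\lambda),\qquad V_j=\lambda\omega_j'(\lambda),\qquad E_j=\norm{\omega_j(\xi_j-\theta_j)} .
\end{gather*}
We have $S_0=V_0=1$ and, at every step,
\begin{equation}\label{eq:tele}
\omega_{j+1}=\omega_j\xi_j,\qquad V_{j+1}=V_j+S_j,\qquad \nu_{j+1}=\theta_j\nu_j .
\end{equation}
The last identity is the telescoping property of the shifts. The three kinds of step read as follows:
\begin{align}
&\text{Gram at $j$:}&\xi_{j+1}&=\omega_{j+1},&S_{j+1}&=S_j+V_j;\label{eq:G}\\
&\text{fold at $j$:}&\xi_{j+1}&=\Bigl(\frac{2\xi_j-\theta_j}{2-\theta_j}\Bigr)^2,&S_{j+1}&=\frac{4S_j}{2-\theta_j};\label{eq:F}\\
&\text{zoom at $j+1$:}&\xi_{j+2}&=\frac{\omega_j(\xi_j-\theta_j)+E_j}{1-\theta_j+E_j},&S_{j+2}&=\frac{S_j+(1-\theta_j)V_j}{1-\theta_j+E_j}.\label{eq:Z}
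\end{align}

By definition, $\delta_j=\sqrt m\,E_j/\nu_{j+1}$. Also $|\omega_j(\xi_j-\theta_j)|\le E_j$ at each eigenvalue, including $\lambda$. It follows that
\begin{equation}\label{eq:E}
E_j\le\delta_j\le\sqrt m\,E_j,\qquad 1-\theta_j\le E_j,\qquad \omega_j(1-\xi_j)\le2E_j\ \text{ on the spectrum}.
\end{equation}
In particular, a zoom gives $S_{j+2}\ge S_j/(2E_j)\ge32S_j$, and $S_j\ge1$ for all $j$. Expanding the squares and using $\norm{\omega_j\xi_j}=\theta_j\nu_j$ gives
\begin{equation}\label{eq:Eup}
E_j^2=\theta_j\bigl(\norm{\omega_j(1-\xi_j)}^2-(1-\theta_j)^2\nu_j^2\bigr)\le\norm{\omega_j(1-\xi_j)}^2 .
\end{equation}
Finally, we apply~\eqref{eq:cert} to $w_{j+1}$ and $r_j$. Both have derivative at least $w_j(\lambda)x_j'(\lambda)$ at $\lambda$, so
\begin{equation}\label{eq:err}
\frac{u_{j+1}}\lambda-1\le\frac{\min\{\nu_j,E_j\}}{S_j}.
\end{equation}

We call an index $j$ \emph{fresh} if $j=0$ or step $j-1$ is not a Gram step. At a fresh index, $\tau_j=1/64$ and the step is a fold or a Gram step. At any other index, $\xi_j=\omega_j$.

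\begin{prop}
We have
\begin{equation}\label{eq:pot}
S_j\ge\frac{4^j\nu_j}{\sqrt m}\quad\text{if $j$ is fresh},\qquad
\frac{S_j}{E_j}\ge32\,\frac{4^j\nu_j}{\sqrt m}\quad\text{if step $j$ is a Gram step}.
\end{equation}
Consequently $e_t\le2\sqrt m\,4^{-t}$.
\end{prop}

\begin{proof}
The first inequality holds at $j=0$. Assume that it holds at a fresh index $i$. If step $i$ is a fold, then $S_{i+1}\ge4\theta_iS_i$ by~\eqref{eq:F}, because $\theta_i(2-\theta_i)\le1$. Since $\nu_{i+1}=\theta_i\nu_i$, the inequality holds at $i+1$.

Suppose instead that steps $i,\dots,j$ are Gram steps. By~\eqref{eq:G}, the first of them does not decrease $S$, and each later one doubles it. Thus $S_j\ge2^{j-i-1}S_i$. Moreover $E_j\le\delta_j\le\tau_j=2^{i-j}/64$. Hence $S_j/E_j\ge32\cdot4^{j-i}S_i$, and the second inequality follows because $\nu$ is nonincreasing. If this run of Gram steps ends at $j$, then step $j+1$ is a zoom, and
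\[
S_{j+2}\ge\frac{S_j}{2E_j}\ge\frac{4^{j+2}\nu_{j+2}}{\sqrt m}.
\]
This is the first inequality at the next fresh index, which completes the induction.

For every $t\ge1$, either $t-1$ is fresh or step $t-2$ is a Gram step. Applying~\eqref{eq:err} at that index gives $u_t/\lambda-1\le4\sqrt m\,4^{-t}$. We conclude with $\sqrt{1+y}\le1+y/2$.
\end{proof}

\begin{prop}
We have $e_t\le e^{\varphi_t}-1$.
\end{prop}

\begin{proof}
Evaluate all polynomials at $z=u_t\ge\lambda$. We show by induction that $\xi_j$ and $\omega_j$ are at least $(z/\lambda)^{2^j}$ for $j\le t$. For $\omega_{j+1}$, and for $\xi_{j+1}$ after a Gram step, this follows from~\eqref{eq:tele}. After a fold, \eqref{eq:F} gives $\xi_{j+1}\ge\xi_j^2$, since $\xi_j\ge1$.

Consider a zoom producing $\xi_{j+2}$ with $j+2\le t$, and put $y=\xi_j-1\ge0$. Since $z\le b(r_j)$, we have $y\le\omega_j(\xi_j-\theta_j)\le E_j\le1/64$. By~\eqref{eq:Z} and~\eqref{eq:E},
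\[
\xi_{j+2}\ge1+\frac y{2E_j}\ge1+32y\ge(1+y)^4=\xi_j^4 .
\]
This completes the induction. As $z\le b(w_t)$, we obtain $(z/\lambda)^{2^t}\le\omega_t(z)\le\nu_t\le\sqrt m$, which is the claim.
\end{proof}

The second item is proved. For the third, let $\beta_j$ be the maximum of $\omega_j(a)$ over the eigenvalues $a<\lambda$, and let $\beta_j=0$ if there are none. This sequence is nonincreasing.

\begin{prop}\label{prop:loc}
For every $t\ge1$, $\beta_t\le4\sqrt m\,4^{-t}/\gamma$.
\end{prop}

\begin{proof}
Fix an eigenvalue $a<\lambda$, put $g=1-a/\lambda\ge\gamma$, and evaluate all polynomials at $a$. We claim that
\begin{equation}\label{eq:loc}
g\,\omega_jS_j\le1-\xi_j,\qquad g\,\omega_jV_j\le1-\omega_j .
\end{equation}
Both inequalities hold at $j=0$. The second one propagates because
\[
g\,\omega_{j+1}V_{j+1}\le\xi_j(1-\xi_j)+\xi_j(1-\omega_j)\le1-\omega_j\xi_j .
\]
After a Gram step the two inequalities coincide. After a fold, we use $1+\xi_j-\theta_j\ge(2-\theta_j)\xi_j$ to get
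\[
\frac{1-\xi_{j+1}}{S_{j+1}}=\frac{(1-\xi_j)(1+\xi_j-\theta_j)}{(2-\theta_j)S_j}\ge\frac{\xi_j(1-\xi_j)}{S_j}\ge g\,\omega_{j+1}.
\]
Whenever step $j$ is a Gram step, $\omega_{j+2}=\omega_{j+1}^2\le\omega_j^2$. Hence, after a zoom at step $j+1$,
\[
\frac{1-\xi_{j+2}}{S_{j+2}}=\frac{\omega_j(1-\xi_j)+(1-\theta_j)(1-\omega_j)}{S_j+(1-\theta_j)V_j}\ge g\,\omega_j^2\ge g\,\omega_{j+2}.
\]
This proves~\eqref{eq:loc}.

If $t-1$ is fresh, then \eqref{eq:loc} and \eqref{eq:pot} give $\omega_t\le\omega_{t-1}\le1/(\gamma S_{t-1})\le4\sqrt m\,4^{-t}/\gamma$. Otherwise step $j=t-2$ is a Gram step, and \eqref{eq:loc}, \eqref{eq:E} and \eqref{eq:pot} give
\[
\omega_t\le\omega_j^2\le\frac{\omega_j(1-\xi_j)}{\gamma S_j}\le\frac{2E_j}{\gamma S_j}\le\frac{\sqrt m\,4^{-t}}\gamma .\qedhere
\]
\end{proof}

\begin{prop}
Every step $j\ge t_0+1$ is a Gram step, and $e_t\le2^{-2^{t-t_0}}$ for $t\ge t_0+3$.
\end{prop}

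\begin{proof}
By~\eqref{eq:Eup} and~\eqref{eq:E}, $E_j\le\sqrt m\,\beta_j$ and $\delta_j\le m\beta_j$. Let $j\ge t_0$. Since $4^{t_0}\ge1024\,m^{3/2}/\gamma$, Proposition~\ref{prop:loc} gives $\beta_j\le1/(256m)$, so $\delta_j\le1/256$.

If $j$ is fresh, steps $j$ and $j+1$ are therefore Gram steps, their thresholds being $1/64$ and $1/128$. Suppose that $j$ is not fresh and that step $j$ is a Gram step. Then $\xi_j=\omega_j$, and \eqref{eq:E} gives $\beta_j\le4E_j\le4\delta_j$. Hence
\[
\delta_{j+1}\le m\beta_{j+1}=m\beta_j^2\le\delta_j/64\le\tau_{j+1},
\]
and step $j+1$ is again a Gram step. Either step $t_0$ is a Gram step or $t_0+1$ is fresh, so the first claim follows.

Thus $\beta_{j+1}=\beta_j^2$ for $j\ge t_0+2$. For $t\ge t_0+3$, \eqref{eq:err} gives
\[
e_t\le E_{t-1}\le\sqrt m\,(256m)^{-2^{t-t_0-3}}\le256^{-2^{t-t_0-3}}=2^{-2^{t-t_0}}.\qedhere
\]
\end{proof}

\begin{prop}
If $e_t>0$ for all $t$, then $e_{t+1}/e_t^{2-\epsilon}\to0$ for every $\epsilon\in(0,1)$.
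\end{prop}

\begin{proof}
Put $\omega=\omega_{t_0+2}$ and $\beta=\beta_{t_0+2}<1$. We have $\beta>0$, since otherwise the algorithm would stop. For $j\ge t_0+2$ and $N=2^{j-t_0-2}$, we have $\xi_j=\omega_j=\omega^N$. Let $\mu$ be the multiplicity of $\lambda$. As $j\to\infty$ with $G$ fixed,
\[
\nu_j^2-\mu\asymp\beta^{2N},\qquad 1-\theta_j=O(\beta^{2N}),\qquad E_j\asymp\beta^N .
\]
The point $b(w_{j+1})$ solves $\omega(z)^{2N}=\nu_{j+1}$, and $\omega'(\lambda)>0$. Therefore $b(w_{j+1})-\lambda$ is of exact order $\beta^{4N}/N$ if $\mu=1$, and of exact order $1/N$ if $\mu>1$.

At $z=b(r_j)$, the number $y=\omega(z)^N\ge1$ solves $y(y-\theta_j)=E_j$. Thus $y-1\asymp\beta^N$, and $b(r_j)-\lambda\asymp\beta^N/N$.

Taking the running minimum, we find $e_{j+1}\asymp B^N/N$, where $B=\beta^4$ if $\mu=1$ and $B=\beta$ otherwise. The quotient in the statement is then of order $N^{1-\epsilon}B^{\epsilon N}$, which tends to zero.
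\end{proof}

\subsection{Proof of Theorem~\ref{thm:cosh}}

Let $\lambda_j=\norm{X_j}_2$ and let $v$ be a leading unit eigenvector of $A$. Each $X_j$ is positive semidefinite, and so is $W$ under rule (D). Both rules therefore give $\theta_j:=\ell_j/\lambda_j\in[0,1]$. By induction, $\lambda_{j+1}=(\lambda_j-\ell_j/2)^2>0$ and $X_jv=\lambda_jv$.

Since $U_t\ge\lambda_t$, backward induction gives $U_j\ge\lambda_j$. In particular $\sqrt{U_0}\ge\sigma_1(G)$. Write $U_j=\lambda_j\cosh^2\psi_j$ with $\psi_j\ge0$. The recurrence for $U_j$ becomes
\[
\sinh^2\psi_j=\bigl(1-\tfrac12\theta_j\bigr)(\cosh\psi_{j+1}-1)=(2-\theta_j)\sinh^2(\psi_{j+1}/2).
\]
As $c\sinh y\le\sinh(cy)$ for $c\ge1$ and $y\ge0$, we get $\psi_j\le\frac12\sqrt{2-\theta_j}\,\psi_{j+1}$. Also $\cosh^2\psi_t\le\sqrt m$, so $\psi_t\le\frac14\ln(16m)$. Using $2-\theta\le1/\theta$, we obtain
\[
\psi_0\le\Bigl(\prod_{j<t}\theta_j\Bigr)^{-1/2}\,\frac{\ln(16m)}{2^{t+2}} .
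\]
It remains to bound the product from below.

Under rule (R), if $\langle v_0,v\rangle\ne0$, then
\[
\prod_{j<t}\theta_j^k=\frac{\norm{v_t}_2}{\prod_{j<t}\lambda_j^k}\ge|\langle v_0,v\rangle| .
\]
By the standard bound for a coordinate of a uniform unit vector, the right-hand side is at least $\eta/\sqrt m$ with probability at least $1-\eta$. This gives the stated $\kappa$.

Under rule (D), each update preserves $\tr W=m$. The eigenvalue of $W$ on $v$ starts at $1$ and stays positive, so $\ell_j>0$. Block $J$ multiplies this eigenvalue by
\[
\frac1k\sum_{j\in J}\theta_j^{-1}\ge\prod_{j\in J}\theta_j^{-1/k}.
\]
The eigenvalue never exceeds $\tr W$. Completing the last block for the sake of the argument, we obtain $\prod_{j<t}\theta_j^{-1}\le m^k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a matrix whose largest eigenvalue can be raised without changing any answer that the algorithm receives. Implicit constants depend only on $\alpha$, unless stated otherwise. We take $m$ large, so that $t\ge2$. Set
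\begin{gather*}
\varphi=(1-\alpha)\varphi_t,\qquad z_*=\cosh^2\varphi,\qquad c=z_*-1=\sinh^2\varphi,\\
d=2^{t+1},\qquad L=m^{1-\alpha/2},\qquad \rho=\frac{\alpha c}{8(1+\ln m)} .
\end{gather*}
For a real polynomial $h$, define
\[
B(h)=\{a\in[\rho,1-\rho]:\ |h|>1\text{ on }[a-\rho,a+\rho]\}.
\]
The first lemma adapts the classical interpolation proof of the Remez inequality to a logarithmic scale.

\begin{lemma}\label{lem:remez}
If $\deg h\le d$ and $|h(z)|>L$ for some $z\in[1,z_*]$, then $\int_{B(h)}\frac{\mathrm da}{z_*-a}\ge\frac\alpha4$.
\end{lemma}

\begin{proof}
Let $\psi=(1-\alpha/2)\varphi_t$ and $c'=c\coth^2\psi$. Since $(\ln\tanh)'(y)=2/\sinh(2y)\ge1/(2y)$ on $(0,1]$,
\begin{equation}\label{eq:slack}
\ln\frac{z_*}{c'}=2\ln\frac{\tanh\psi}{\tanh\varphi}\ge\ln\frac\psi\varphi\ge\frac\alpha2 .
\end{equation}
For $0\le i\le d$, let $c_i=c\cos^2\frac{i\pi}{2d}+c'\sin^2\frac{i\pi}{2d}$. These are the extremal points of the Chebyshev polynomial $T_d$ transplanted to $[c,c']$. Its values at these points alternate in sign, as do the values at $0$ of the Lagrange basis polynomials. Interpolation at $0$ therefore gives
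\begin{equation}\label{eq:leb}
\sum_{i}\prod_{l\ne i}\Bigl|1-\frac{c_i}{c_l}\Bigr|^{-1}=T_d\Bigl(\frac{c'+c}{c'-c}\Bigr)=\cosh(2d\psi)\le L .
\end{equation}
Comparison with an integral gives
\begin{equation}\label{eq:sum}
\sum_i\frac1{c_i}\le\frac1c+\frac d{\sqrt{cc'}}=\frac{1+d\tanh\psi}c\le\frac{1+\ln m}c .
\end{equation}

We use the coordinate $y=z_*-a$, which maps $[0,1]$ onto $[c,z_*]$. Consider the closed set
\[
F=\{y\in[c,z_*]:|h(z_*-y)|\le1\}\cup[z_*,\infty).
\]
Define $s_0=c$ and, successively, $y_i=\min(F\cap[s_i,\infty))$ and $s_{i+1}=y_ic_{i+1}/c_i$. Then $s_i\ge c_i$, and $y_l/y_i\ge c_l/c_i$ for $l>i$. Moreover $\sum_{i=0}^d\ln(y_i/s_i)=\ln(y_d/c')$.

Suppose that $y_d<z_*$. Then $|h|\le1$ at the $d+1$ distinct points $z_*-y_i\in[0,1]$. Any $z\in[1,z_*]$ is within distance $y_l$ of $z_*-y_l$. Lagrange interpolation and~\eqref{eq:leb} give
\[
|h(z)|\le\sum_i\prod_{l\ne i}\Bigl|1-\frac{y_i}{y_l}\Bigr|^{-1}\le\sum_i\prod_{l\ne i}\Bigl|1-\frac{c_i}{c_l}\Bigr|^{-1}\le L,
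\]
contrary to the hypothesis. Hence $y_d\ge z_*$.

The intervals $(s_i,y_i)$ are disjoint and avoid $F$. By~\eqref{eq:slack}, their total measure for $\mathrm dy/y$ is at least $\alpha/2$. Remove a length $\rho$ from both ends of each interval. By~\eqref{eq:sum}, this removes a measure of at most $\sum_i2\rho/c_i\le\alpha/4$. The remaining points correspond to points of $B(h)$.
\end{proof}

Once the coefficients of the linear combinations are fixed, the listed matrices are $P_i(A)$ for complex polynomials $P_i$ of degree at most $2^t$. Let $\mathcal F$ be the set of all real polynomials of the form
\[
f(a)=\operatorname{Re}\sum_{i,l}g_{il}P_i(a)P_l(a)\qquad(a\in\mathbb R),
\]
where the $g_{il}\in\mathbb C$ and the coefficients used in the $t$ products are arbitrary. These polynomials have degree at most $d$, and $\mathcal F$ is closed under real scaling.

\begin{lemma}\label{lem:net}
There are $M=O(t^7)$ distinct points $a_1,\dots,a_M\in[\rho,1-\rho]$ such that
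\[
|f'(z)|\le L\max_i|f'(b_i)|
\]
for all $f\in\mathcal F$, all $z\in[1,z_*]$, and all real $b_1,\dots,b_M$ with $|b_i-a_i|\le\rho$.
\end{lemma}

\begin{proof}
We use three published facts.
\begin{enumerate}
\item Consider a formula over the reals with one quantified variable, $N$ free variables, and a bounded number of polynomial inequalities of degree at most $D\ge2$. It is equivalent to a quantifier-free formula with $D^{O(N)}$ atoms of degree $D^{O(1)}$ \citep{renegar}.
\item A family of sets defined by a quantifier-free formula with $N$ real parameters and $s$ polynomial atoms of degree at most $D$ has VC dimension at most $2N\log_2(8eDs)$ \citep{gj}.
\item Given a probability measure, a semialgebraic family of VC dimension at most $v\ge1$, and $\eta\in(0,\frac12]$, some set of $O(v\eta^{-1}\log(1/\eta))$ points meets every member of measure at least $\eta$. This is the $\epsilon$-net theorem \citep{behw}.
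\end{enumerate}
An element of $\mathcal F$ is described by $O(t^2)$ real parameters. The value $f'(a)$ is a polynomial in $a$ and these parameters, of joint degree $2^{O(t)}$, because a product raises the joint degree from $D$ to at most $2(D+1)$. The condition $a\in B(f')$ involves one quantified variable. By the first two facts, the family $\{B(f'):f\in\mathcal F\}$ has VC dimension $O(t^5)$.

The measure $\mathrm da/(z_*-a)$ on $[0,1]$ has total mass $2\ln\coth\varphi=O(t)$. By the third fact, some set of $O(t^6\log t)$ points $a_i$ meets every $B(f')$ of measure at least $\alpha/4$. Points outside $[\rho,1-\rho]$ can be discarded.

If the claimed inequality failed, we could rescale $f$ so that $|f'(z)|>L$ and $|f'(b_i)|\le1$ for all $i$. By Lemma~\ref{lem:remez}, some $a_i$ would belong to $B(f')$. This would imply $|f'(b_i)|>1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
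Let $A$ be diagonal with eigenvalues $1,a_1,\dots,a_M$, each of multiplicity at least $\lfloor m/(M+1)\rfloor$. Put
\[
\mu=\lfloor m/(M+1)\rfloor-\lfloor m^{1-\alpha}\rfloor .
\]
Since $M=O(m^{7\alpha/20})$, we have $\mu=\Omega(m^{1-7\alpha/20})$. On the other hand, $cL/\rho=O(m^{1-\alpha/2}\ln m)$. For large $m$, we therefore have $\mu\ge1$ and $cL/\mu\le\rho$.

Run a certified algorithm on $A$ with any fixed seed. This fixes the polynomials $P_i$ and the probe vectors. Let $\mathcal V\subset\mathcal F$ be the real vector space spanned by the real and imaginary parts of the products $P_iP_l$. We claim that there are $b_i\in[a_i-\rho,a_i+\rho]$ such that
\begin{equation}\label{eq:match}
f(z_*)+\mu\sum_if(b_i)=f(1)+\mu\sum_if(a_i)\qquad\text{for all }f\in\mathcal V .
\end{equation}

Consider a point $(b,z)$ of the box $\prod_i[a_i-\rho,a_i+\rho]\times[1,z_*]$. By Lemma~\ref{lem:net}, the map $(f'(b_i))_i\mapsto f'(z)$, for $f\in\mathcal V$, is a well-defined linear form on a subspace of $\mathbb R^M$. Its norm with respect to the maximum norm is at most $L$. By the Hahn--Banach theorem, there is $y\in\mathbb R^M$ with $\norm y_1\le L/\mu$ and
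\[
f'(z)+\mu\sum_iy_if'(b_i)=0\qquad\text{for all }f\in\mathcal V .
\]
Start at $(a,1)$ and make $N$ moves $(b,z)\mapsto(b,z)+\frac cN(y,1)$, choosing $y$ at the current point each time. The path stays in the box because $cL/\mu\le\rho$, and it ends with $z=z_*$. By Taylor's formula, each move changes $f(z)+\mu\sum_if(b_i)$ by $O(N^{-2})$, with a constant that depends on $f$, $m$ and $t$ but not on $N$. The total change is thus $O(1/N)$. Any limit point of the endpoints as $N\to\infty$ satisfies~\eqref{eq:match}.

In the eigenspace of each $a_i$, choose a subspace of dimension $\mu$ orthogonal to all the probes. In the eigenspace of $1$, choose a line orthogonal to all the probes. Both choices are possible by the definition of $\mu$. Define $A'$ by changing the eigenvalue to $b_i$ on the $i$-th subspace and to $z_*$ on the line. Then $A'$ is positive semidefinite, and its largest eigenvalue is $z_*$.

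By~\eqref{eq:match}, $\tr f(A')=\tr f(A)$ for all $f\in\mathcal V$. The probes lie in a common invariant subspace on which $A$ and $A'$ agree, so they also receive the same answers. By induction on the operations, the run on $A'$ with the same seed makes the same choices and returns the same number as the run on $A$. Since the algorithm is certified, this number is at least $\sqrt{z_*}=\cosh((1-\alpha)\varphi_t)$.
\end{proof}

\end{document}
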